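# SHARP ITERATION BOUNDS FOR PRIMAL-DUAL INTERIOR-POINT METHODS IN TRUSS DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual interior-point methods for quadratically constrained convex programs that keep the complementarity products balanced and the residuals below a fixed multiple of the duality gap. For linear programs such methods can reach accuracy $\epsilon$ in $O(\log 1/\epsilon)$ iterations. We show that on single-load trusses with two bars and bounded data, the long step Newton method has worst-case complexity $\Theta(1/\epsilon)$. With $p$ Mehrotra correctors, damped by the step length, the best choice of centering parameters and step lengths gives $\Theta(\epsilon^{-1/(p+2)})$. For each $\delta>0$ we construct a fixed two-load truss on which the gap after $k$ uncorrected long step iterations is at least of order $k^{-1-\delta}$. Finally, on a fixed convex program with three variables, Newton steps that do not increase the gap converge at best sublinearly, even if the slacks are reset after each step.

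**Key words.** interior-point methods, truss topology design, lower complexity bounds, predictor-corrector methods

**AMS subject classifications.** 90C51, 90C25, 90C60, 74P05

## 1. Introduction.

**1.1. The design problem.** Consider a truss with $m$ bars and $n$ free displacement components under $L$ loads. The loads are the columns of $f\in\mathbb R^{n\times L}$, and the displacements are the columns of $u\in\mathbb R^{n\times L}$. A bar with Young's modulus $E_i$, length $l_i$, and vector of direction cosines $\gamma_i$ is described by $b_i=\sqrt{E_i}\,\gamma_i/l_i$. Its scaled strains form the vector $v_i=u^Tb_i\in\mathbb R^L$. We always assume that the $b_i$ span $\mathbb R^n$. The bar volumes that minimize the total compliance are the Lagrange multipliers of

$$\min_{\alpha,u}\ -\alpha-\langle f,u\rangle\qquad\text{subject to}\qquad \tfrac12\|v_i\|^2+\alpha\le0,\quad i=1,\dots,m.\tag{1.1}$$

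Jarre, Kočvara, and Zowe [8] solve (1.1) by a primal-dual method modeled on linear programming. They prove convergence of a long step version, without a rate. They also report that large centering parameters work better than small ones and that Mehrotra's corrector is unexpectedly useful. They ask why primal-dual methods react so strongly to quadratic constraints when primal methods do not.

We determine how far their convergence theorem can be strengthened. Its proof relies on a safeguard that ties the residuals to the duality gap. For methods with such a safeguard (see (2.3)) we obtain the following.

- For quadratic constraints, nonsingular Newton systems, and bounded iterates, the long step method can reach a gap of $\epsilon$ in $O(1/\epsilon)$ iterations. With $p$ damped correctors and suitable parameters, $O(\epsilon^{-1/(p+2)})$ iterations suffice (Theorem 4.2).
- Both bounds are sharp on a truss with two bars and one load, where the load depends on $\epsilon$ (Theorem 5.1).
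- With two loads the problem can be held fixed. For $q\ge1$ there is a truss with $2q+3$ bars on which the best rate of the uncorrected long step method is exactly $k^{-1/(1-2^{-q})}$ (Theorem 5.3).
- Resetting the slack variables does not restore linear convergence of the uncorrected method for general convex quadratic constraints (Theorem 5.5).

Thus the number of iterations is exponential in the number of digits requested, in fixed dimension and under Slater's condition. Without the safeguard, the same Newton steps can solve the truss examples in $O(\log1/\epsilon)$ iterations.

**1.2. Notation.** We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $S,T$ for the diagonal matrices formed from $s,t$. Norms without a subscript are Euclidean. The letters $C$ and $c_0$ denote large and small positive constants that may change from line to line. They never depend on $\epsilon$ or on the iteration index. We write $a\asymp b$ if $c_0b\le a\le Cb$. A superscript $+$ marks the next iterate.

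**1.3. Outline.** Section 2 defines the methods and reviews earlier work. Section 3 records two properties of (1.1). The upper bounds are proved in section 4 and the lower bounds in section 5.

## 2. A class of primal-dual methods.

Problem (1.1), with $x=(\alpha,u)$, has the form

$$\text{minimize}\quad c^Tx\quad\text{subject to}\quad g_i(x)\le0,\quad 1\le i\le m,\tag{2.1}$$

with convex $C^3$ functions $g_i$. For $z=(x,s,t)$ put

$$F(z)=\begin{pmatrix}F_1\\F_2\end{pmatrix}=\begin{pmatrix}c+\nabla g(x)t\\ g(x)+s\end{pmatrix},\qquad \Psi_r(z)=\begin{pmatrix}F(z)\\ St-re\end{pmatrix},\qquad \mu=\frac{s^Tt}{m}.\tag{2.2}$$

Let $J$ be the Jacobian of $\Psi_r$ at $z$, and let $R(d)=\Psi_r(z+d)-\Psi_r(z)-Jd$. For fixed $\gamma\in(0,1)$ and $\Gamma\ge1$ define

$$\mathcal N=\{z:\ s,t>0,\quad s_it_i\ge\gamma\mu\ \text{ for all } i,\quad \|F(z)\|\le\Gamma\mu,\quad \mu\le\Gamma\}.\tag{2.3}$$

On $\mathcal N$ the full KKT residual has the order of $\mu$, so we measure accuracy by $\mu$.

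ALGORITHM 2.1 (primal-dual method with at most $p$ correctors).

INPUT: *A point $z^0\in\mathcal N$.* For $k=0,1,\dots$ do:

1) *Choose $\sigma_k\in[0,1]$, $\rho_k\in(0,1]$, and $p_k\in\{0,\dots,p\}$. Put $r=\sigma_k\mu_k$.*

2) *With $d_{-1}=0$, solve*
$$Jd_j=-\rho_k\Psi_r(z^k)-R(d_{j-1}),\qquad j=0,\dots,p_k.\tag{2.4}$$

3) *Set $z^{k+1}=z^k+d_{p_k}$. The choices in step 1 must be such that $z^{k+1}\in\mathcal N$.*

The choices may use complete knowledge of the problem. For $p=0$ this is the damped Newton method. For quadratic $g_i$ and $p=1$ it is Mehrotra's corrector [10] with the damping $\lambda=\rho$, which is singled out in [8, section 2.2] as the one that leaves a cubic error. Repeated corrections go back to [3]. A step with $j$ corrections satisfies

$$\Psi_r(z^+)=(1-\rho)\Psi_r(z)+R(d_j)-R(d_{j-1}).\tag{2.5}$$

We speak of a *long step* method if, for a fixed $\kappa\in(0,1)$,

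$$\mu_{k+1}\le(1-\kappa\rho_k)\mu_k.\tag{2.6}$$

The method analyzed in [8, section 4] has $p=0$, $\gamma=1/61$, and $\kappa=1/8$. It controls $\|F\|/\mu$ through line search rules rather than by an explicit bound. Corollary 5.4 treats those rules.

**2.1. Relation to earlier bounds.** Primal barrier methods solve convex quadratically constrained programs in $O(\sqrt m\log1/\epsilon)$ iterations [7, 12]. For linear programs, neighborhoods like (2.3) are due to Kojima, Megiddo, and Mizuno [9], and Zhang [18] proved a polynomial bound from sufficiently large starting points. El-Bakry, Tapia, Tsuchiya, and Zhang [5] and Ralph and Wright [13] carried such conditions over to nonlinear problems. They prove global convergence and, under hypotheses that include strict complementarity, fast local convergence. Haeser, Hinder, and Ye [6] show that reducing infeasibility and complementarity at the same rate keeps the multipliers well behaved.

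The negative results known to us are of other kinds. The example of Wächter and Biegler [16] is nonconvex. Monteiro and Wright [11] show that degeneracy rules out superlinear convergence, but not linear convergence. The lower bounds of Todd and Ye [15] and of Allamigeon and coauthors [1, 2] concern the dependence on the dimension and are compatible with a factor $\log1/\epsilon$. We know of no earlier lower bound that is a power of $1/\epsilon$ for these methods on convex quadratically constrained programs.

Several ingredients below are familiar. Residual tests that are not affine invariant can shorten Newton steps [4]. Counting the segments of a polygon in a neighborhood of the central path is the approach of [1]. Chains of tangent quadratic constraints are the standard source of Hölder error bounds with exponent $2^{-q}$; see Wang and Pang [17] and, for the related singularity degree of frameworks, Tanigawa [14]. The energy estimate in Lemma 4.1 adapts the usual one for linear programs.

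## 3. Two properties of problem (1.1).

For (1.1) the components of $F$ are

$$e^Tt-1,\qquad \sum_it_ib_iv_i^T-f,\qquad \tfrac12\|v_i\|^2+\alpha+s_i\quad(1\le i\le m).\tag{3.1}$$

**3.1. Boundedness.** The first lemma is a version of [8, Lemma 4.1] that is uniform in the load.

LEMMA 3.1. *Fix the $b_i$. If $s,t\ge0$, if $\|f\|$, $\mu$, and $\|F(z)\|$ are bounded, and if $e^Tt$ is bounded away from zero, then $z$ is bounded.*

*Proof.* The first component of (3.1) bounds $t$. Pairing the second with $u$ gives $\sum t_i\|v_i\|^2\le C\|u\|$. Pairing the third with $t$ then gives $-\alpha\le C(1+\|u\|)$. Since $\frac12\|v_i\|^2+s_i\le C-\alpha$ and the $b_i$ span $\mathbb R^n$, we obtain $\|u\|^2\le C(1+\|u\|)$. This bounds $u$, and hence $\alpha$ and $s$. ∎

Under the steps (2.4), $e^Tt^k$ stays between $1$ and $e^Tt^0$, because the first component of (3.1) is linear.

**3.2. The motion of the displacements.** Call a step from $z$ to $z^+$ *linearized*, with length $\rho\in[0,1]$, if

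$$\nabla g(x)^T(x^+-x)+s^+-s=-\rho\,(g(x)+s).$$

Newton steps are linearized. So are steps in which correctors are applied only to the complementarity equations, an option discussed in [8].

LEMMA 3.2. (a) *A linearized step satisfies $\|u^+-u\|^2\le C(\|F(z)\|+\|F(z^+)\|)$. An arbitrary step satisfies $\|u^+-u\|^2\le C\max_{[z,z^+]}\|F\|$.*

(b) *If a sequence in $\mathcal N$ has linearized steps and satisfies (2.6), then*

$$\|u^l-u^k\|^2\le C\,(l-k)\,\mu_k\qquad(l\ge k).\tag{3.2}$$

*Proof.* Let $P=e^TF_2$ and $W=\sum_i\|v_i^+-v_i\|^2\ge c_0\|u^+-u\|^2$. A linearized step gives $P(z^+)=(1-\rho)P(z)+W/2$. Any step gives $P(z)+P(z^+)-2P(\frac{z+z^+}2)=W/4$. This proves (a).

In (b), condition (2.6) implies $\sum_{j\ge k}\rho_j\mu_j\le\mu_k/\kappa$. Hence

$$\tfrac12\sum_{j=k}^{l-1}W_j=P(z^l)-P(z^k)+\sum_{j=k}^{l-1}\rho_jP(z^j)\le\sqrt m\,\Gamma\,(2+1/\kappa)\,\mu_k .$$

The Cauchy–Schwarz inequality gives (3.2). ∎

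## 4. Convergence analysis.

We use the two assumptions of [8, section 4] in the following form.

(A) The matrix $\sum_i(\nabla^2g_i+\nabla g_i\nabla g_i^T)$ is positive definite at every $x$. Equivalently, $J$ is nonsingular for $s,t>0$.

(B) There is a $K$ such that all points generated from $z^0$ by steps (2.4) satisfy $\|z\|\le K$, as long as $s,t>0$, $\mu\le\Gamma$, and $\|F\|\le\Gamma^2$.

For (1.1), assumption (A) holds because the $b_i$ span $\mathbb R^n$, and (B) follows from Lemma 3.1. For fixed $b_i$, the constants in this section are uniform when $f$ is bounded and $\mu_0$ and $e^Tt^0$ are bounded away from zero.

With $H=\sum t_i\nabla^2g_i(x)$, define for $d=(d_x,d_s,d_t)$ the seminorm

$$\|d\|_z^2=\mu^{-1}d_x^THd_x+\|S^{-1}d_s\|^2+\|T^{-1}d_t\|^2 .$$

For quadratic $g_i$, the remainder $R$ is a quadratic map independent of $z$. We write $R(d,d')$ for its symmetric bilinear form.

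LEMMA 4.1. *Assume* (A). *Let $\|z\|\le K$, $s,t>0$, and $s_it_i\ge\gamma\mu$ for all $i$.*

(a) *If $\|Jd\|\le h\mu$, then $\|d\|_z+\|d\|\le Ch$.*

(b) *Let the $g_i$ be quadratic, and put $h=\|d\|_z\|d'\|_z$. Then $\|J^{-1}R(d,d')\|_z\le Ch$. The first two blocks of $R(d,d')$ have norm at most $Ch$, and the third has norm at most $Ch\mu$.*

*Proof.* Let $Jw=(\phi,\psi,\chi)$, that is,

$$Hw_x+\nabla g\,w_t=\phi,\qquad \nabla g^Tw_x+w_s=\psi,\qquad Tw_s+Sw_t=\chi .$$

The first two equations give $w_s^Tw_t=w_x^THw_x+\psi^Tw_t-\phi^Tw_x$. Multiply the third by $(ST)^{-1/2}$ and take squared norms. This yields

$$\gamma\mu\|w\|_z^2\le\frac{\|\chi\|^2}{\gamma\mu}+2|\phi^Tw_x|+2|\psi^Tw_t| .\tag{4.1}$$

Since $t_i\ge\gamma\mu/K$, every vector $w$ satisfies

$$\|w_s\|^2+\|w_t\|^2+\sum_iw_x^T\nabla^2g_i\,w_x\le C\|w\|_z^2 .\tag{4.2}$$

By (A) and the second equation, $\|w\|\le C(\|w\|_z+\|\psi\|)$. Inserting this in (4.1) proves (a).

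For (b), write $Q_i=\nabla^2g_i$. The blocks of $R(d)$ are

$$\sum_id_{t,i}Q_id_x,\qquad \big(\tfrac12d_x^TQ_id_x\big)_i,\qquad (d_{s,i}d_{t,i})_i .$$

The bounds on the blocks of $R(d,d')$ follow from (4.2) and $s_it_i\le m\mu$. For any three vectors $d,d',d''$, the Cauchy–Schwarz inequality gives

$$\sum_i|d_{t,i}|\,|(d'_x)^TQ_id''_x|\le\mu\,\|d\|_z\|d'\|_z\|d''\|_z .$$

Thus for $w=J^{-1}R(d,d')$, the right-hand side of (4.1) is at most $C\mu(h^2+h\|w\|_z)$. Hence $\|w\|_z\le Ch$. ∎

Let the $g_i$ be quadratic and $\|d_0\|_z\le h\le C$. We have $R(d_j)-R(d_{j-1})=R(d_j-d_{j-1},d_j+d_{j-1})$, so induction on $j\le p$ gives

$$\|d_j\|_z\le Ch,\qquad\|d_j-d_{j-1}\|_z\le Ch^{j+1}.\tag{4.3}$$

By (2.5), a step with $p$ corrections then satisfies

$$F(z^+)=(1-\rho)F(z)+O(h^{p+2}),\qquad s_i^+t_i^+=(1-\rho)s_it_i+\rho\sigma\mu+O(h^2\mu).\tag{4.4}$$

For $z\in\mathcal N$, Lemma 4.1(a) allows $h=C\rho$. With this $h$ and $p=0$, relation (4.4) holds for all convex $C^3$ constraints, by Taylor's formula and $\|d_0\|\le C\rho$.

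THEOREM 4.2. *Assume* (A) *and* (B), *let the $g_i$ be convex quadratic, and let $z^0\in\mathcal N$ with $\mu_0\le\Gamma/2$.*

(a) *Fix $\sigma\in(0,1)$ and $\kappa\in(0,1-\sigma)$. Use $p$ corrections, and let $\rho_k$ be the first of $1,\frac12,\frac14,\dots$ for which $z^{k+1}\in\mathcal N$ and (2.6) holds. Then $\mu_k\le\epsilon$ after $O(\epsilon^{-1/(p+1)})$ iterations. For $p=0$ this holds for all convex $C^3$ constraints.*

(b) *With suitable $\sigma_k$ and $\rho_k$, Algorithm 2.1 reaches $\mu_k\le\epsilon$ in $O(\epsilon^{-1/(p+2)})$ iterations.*

(c) *If the condition $\|F\|\le\Gamma\mu$ is dropped, suitable steps with $p=0$ reach $\mu+\|F\|\le\epsilon$ in $O(\log1/\epsilon)$ iterations.*

*Proof.* (a) For small $\rho$ we have $\|d_p\|_z<1$, so $s^+,t^+>0$. By (4.4),

$$\begin{aligned}\mu^+&=(1-\rho+\rho\sigma)\mu+O(\rho^2\mu),\\ s_i^+t_i^+-\gamma\mu^+&\ge(1-\gamma)\sigma\rho\mu-C\rho^2\mu,\\ \Gamma\mu^+-\|F(z^+)\|&\ge\Gamma\sigma\rho\mu-C\rho^2\mu-C\rho^{p+2}.\end{aligned}\tag{4.5}$$

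So every $\rho\le c_0\mu^{1/(p+1)}$ is accepted. Therefore $\mu^{-1/(p+1)}$ increases by at least a positive constant in each iteration.

(b) First take $\lceil\rho^{-3/2}\rceil$ steps with $\sigma=1$ and a small constant $\rho$. By (4.5), the iterates stay in $\mathcal N$ and $\mu$ stays in $[\mu_0/2,2\mu_0]$. Moreover,

$$\|\Psi_{\mu^+}(z^+)\|\le(1-\rho)\|\Psi_\mu(z)\|+C\rho^2 .$$

At the end of this phase, $\|\Psi_\mu(z)\|\le C\rho$. Given a small constant $c_1$, we can therefore choose $\rho$ so that

$$\|J^{-1}\Psi_\mu(z)\|_z\le h:=c_1\mu^{1/(p+2)}.\tag{4.6}$$

From now on use $\rho=1$ and $\sigma=1-h$. By (4.6) and Lemma 4.1(a), $\|d_0\|_z\le Ch$. So (4.4) gives

$$s_i^+t_i^+=(1-h+O(h^2))\mu,\qquad\|F(z^+)\|\le Cc_1^{p+2}\mu .$$

For small $c_1$, it follows that $z^+\in\mathcal N$ and that the seminorms at $z$ and $z^+$ agree within a factor of two. By (2.5), $\Psi_{\mu^+}(z^+)$ differs from $R(d_p-d_{p-1},d_p+d_{p-1})$ by $O(h^2\mu)$. Lemma 4.1 at $z^+$ bounds the new left-hand side of (4.6) by $Ch^2$, so (4.6) persists. Each step increases $\mu^{-1/(p+2)}$ by at least a positive constant.

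(c) Repeat the argument of (b) with a small constant $h$. It preserves (4.6), the centrality condition, and $\|F\|\le Ch^2$, and it reduces $\mu$ geometrically. Once $\mu\le\epsilon/4$, take full steps with $\sigma=1$. Let $h_k$ now denote the left-hand side of (4.6). The same estimates give $h_{k+1}\le Ch_k^2$, $\|F(z^{k+1})\|\le Ch_k^2$, and $\mu_{k+1}=(1+O(h_k^2))\mu_k$. The claim follows. ∎

*Remark.* For affine $g_i$ the term $C\rho^{p+2}$ in (4.5) is absent, and (a) gives $O(\log1/\epsilon)$ iterations. The next section shows that for quadratic $g_i$ this term reflects a real obstruction.

## 5. Worst-case examples.

**5.1. Two bars and one load.** Attach one free node to two supports by perpendicular bars of modulus one and lengths $1$ and $1/\Lambda$. Load it almost along the first bar:

$$b_1=e_1,\qquad b_2=\Lambda e_2,\qquad f=(1,\Lambda\eta)^T .\tag{5.1}$$

We use the default starting point of [8, section 2.5], namely $\alpha^0=0$, $u^0=0$, $t^0=\frac32e$, and $s^0=\sqrt{2(1+\eta^2)}\,e$. For $\Gamma\ge6$ and small $\eta$, it lies in $\mathcal N$ and has $2\le\mu_0\le\Gamma/2$.

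THEOREM 5.1. *Let $\gamma\in(0,1)$, $\Gamma\ge6$, and $p\ge0$. There is a constant $\Lambda=\Lambda(\gamma,\Gamma,p)$ with the following property. Let $\epsilon$ be sufficiently small, and put $\eta=(\Gamma+5)\epsilon$. If a run of Algorithm 2.1 on (5.1) from the default starting point reaches $\mu_N\le\epsilon$, then*

(a) *$N\ge c_0/\epsilon$, if the run uses no correctors and satisfies (2.6);*

(b) *$N\ge c_0\,\epsilon^{-1/(p+2)}$ in every case.*

*The constant $c_0$ depends only on $\gamma,\Gamma,p$ and, in* (a), *on $\kappa$. By Theorem 4.2, both orders are attained.*

*Proof.* Write $y=v_2=\Lambda u_2$ and $E=t_2y-\eta$. In the variable $y$, the equations are those for $\Lambda=1$, except that the residual $E$ is multiplied by $\Lambda$. This scaling does not affect (2.4). For $\Lambda\ge1$ we may thus regard the run as one for $\Lambda=1$ that also satisfies $|E|\le\Gamma\mu/\Lambda$.

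Put $\Lambda=\delta^{-4}$, where $\delta$ is a small constant. In this proof $C$ is independent of $\delta$, whereas constants in $O(\cdot)$ may depend on $\delta$. We choose $\delta$ first and then take $\eta$ small.

By Lemma 3.1 and (4.3), $\|z\|\le C$ and $\|d_j\|_z\le C$ throughout the run. In particular,

$$\mu\le Ct_2,\qquad|E|/t_2\le C\delta^4.\tag{5.2}$$

*Step 1: the strain $y$ must become large.* At the final iterate, $t_1\le1+\Gamma\epsilon$ and $t_1v_1\ge1-\Gamma\epsilon$. Hence $-\alpha\ge\frac12-C\epsilon$. If $|y|<\frac12$, then $s_2\ge\frac14$ and $t_2\ge2(\eta-\Gamma\epsilon)=10\epsilon$, which contradicts $\mu\le\epsilon$. So $|y_N|\ge\frac12$, while $y_0=0$.

*Step 2: it must grow while the gap is small.* Let $\Delta y_j$, $t_2\tau_j$, and $s_2\zeta_j$ be the components of $d_j$ belonging to $y$, $t_2$, and $s_2$. Then $|\tau_j|,|\zeta_j|\le C$, and (2.4) gives

$$\Delta y_j=-y\tau_j-\rho E/t_2-\tau_{j-1}\Delta y_{j-1}.$$

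Consequently $|y^+|\le C(|y|+\delta^4)$.

Let $k_2$ be the first index with $|y_k|\ge\delta$. Let $k_1-1$ be the last earlier index with $|y_k|<\delta^2$. Then

$$|y_{k_1}|\le C\delta^2,\qquad\delta^2\le|y_k|\le C\delta\quad(k_1\le k\le k_2).$$

For these $k$, (5.2) gives $|E|\le\delta t_2|y|$. It follows that

$$y>0,\qquad\eta/2\le t_2y\le2\eta,\qquad|E|\le2\delta\eta,\qquad t_2=O(\eta),\qquad\mu=O(\eta).\tag{5.3}$$

In case (a), apply (3.2) between $k_1$ and $N$. It gives $\frac1{16}\le N\,O(\eta)$, as required.

*Step 3: the corrector recursion.* Fix $k$ with $k_1\le k<k_2$. By (5.3) and (3.1), each of $t_1-1$, $v_1-1$, $s_1$, and $\alpha+\frac12$ is $O(\eta)$. Hence $s_2\ge\frac14$ and $\theta:=y^2/s_2\le4\delta^2$.

The $t_2$- and $s_1$-components of every $d_j$ are $O(\eta)$, because $\|d_j\|_z\le C$. Consider in turn the rows of (2.4) for $t_1+t_2=1$, for $t_1v_1=1$, and for the first constraint. By induction on $j$, they show that the $t_1$-, $v_1$-, and $\alpha$-components are also $O(\eta)$. With $\xi_j=\Delta y_j/y$, the remaining rows read

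$$\begin{aligned}\tau_j+\xi_j&=-\rho E/(t_2y)-\tau_{j-1}\xi_{j-1},\\ \tau_j+\zeta_j&=\rho\,(r/(s_2t_2)-1)-\tau_{j-1}\zeta_{j-1},\\ \zeta_j+\theta\xi_j&=-\tfrac12\theta\xi_{j-1}^2+O(\eta).\end{aligned}\tag{5.4}$$

Put $\tau=\tau_0$, $\xi=\xi_0$, and $h=\max\{|\tau|,|\xi|\}$. Then

$$|\tau+\xi|=\rho|E|/(t_2y)\le\delta,\qquad h\le C.\tag{5.5}$$

The matrix on the left of (5.4) has determinant $\pm(1+\theta)$. Subtract the equations for $j=0$ from those for $j$. Up to $O(\eta)$, the triple $(\tau_j,\xi_j,\zeta_j)$ is then $(\tau,\xi,-\theta\xi)$ plus a homogeneous quadratic function of the preceding triple. Thus, up to $O(\eta)$, the triples are polynomials in $(\tau,\xi)$ with coefficients smooth in $\theta$. The difference of the $j$th and $(j-1)$st polynomials vanishes to order $j+1$ at the origin. For $\theta=0$ the polynomials are

$$\zeta_j=0,\qquad\tau_j=\tau,\qquad\xi_j=\xi\,\Sigma_j,\qquad\text{where}\quad\Sigma_j=\sum_{i=0}^j(-\tau)^i,\quad\Sigma_{-1}=0 .$$

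For $j=p_k$ we conclude that

$$\big|\tau_j\xi_j-\tau_{j-1}\xi_{j-1}-\tau\xi(-\tau)^j\big|\le C\delta^2h^{j+2}+O(\eta),\tag{5.6}$$

$$\big|\xi_j^2-\xi_{j-1}^2-\xi^2(-\tau)^j(\Sigma_j+\Sigma_{j-1})\big|\le C\delta^2h^{j+2}+O(\eta).\tag{5.7}$$

Now use (2.5). Its row for $E$ is

$$E^+=(1-\rho)E+t_2y\,(\tau_j\xi_j-\tau_{j-1}\xi_{j-1}).\tag{5.8}$$

The residual of the second constraint is $O(\eta)$ before and after the step, and $y\ge\delta^2$. Its row in (2.5) therefore gives

$$\xi_j^2-\xi_{j-1}^2=O(\eta).\tag{5.9}$$

*Step 4: counting the steps.* By (5.3) and (5.8), $|\tau_j\xi_j-\tau_{j-1}\xi_{j-1}|\le8\delta$. With (5.5) and (5.6) this yields

$$h\le C\delta^{1/(p+2)}.\tag{5.10}$$

In particular $\Sigma_j+\Sigma_{j-1}\ge\frac12$ for small $\delta$. There are two kinds of steps.

If $|\tau+\xi|\le h/2$, then both $|\tau|$ and $|\xi|$ are at least $h/2$. For small $\delta$, (5.7) and (5.9) give $h^{j+2}=O(\eta)$. Hence $h=O(\eta^{1/(p+2)})$.

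Otherwise $h\le4\rho|E|/\eta$, by (5.3) and (5.5). For every step of either kind, (5.6) and (5.8) give

$$\rho|E|\le|E|-|E^+|+\eta\,(Ch^2+O(\eta)).$$

Summing over $k_1\le k<k_2$, we obtain

$$\sum h_k\le N\,O(\eta^{1/(p+2)})+8\delta+C\sum h_k^2 .$$

By (5.10), the last term is at most half of the left-hand side when $\delta$ is small. Finally, $y^+/y=1+\xi_j\le1+Ch+O(\eta)$. Therefore

$$\log\frac1{C\delta}\le\log\frac{y_{k_2}}{y_{k_1}}\le C\delta+N\,O(\eta^{1/(p+2)}).$$

For small $\delta$ this proves (b). ∎

**5.2. A fixed truss with two loads.** In Theorem 5.1 the load depends on $\epsilon$, and one bar length depends on the neighborhood. The next example depends on neither. Its lower bounds hold for all $\gamma$ and $\Gamma$, so no fixed change of the residual norm can avoid them.

Fix $q\ge1$ and put $\nu=2^{-q}$. Take one support and $q+2$ further nodes in the plane, with distinct abscissae. Fix all vertical displacements. Each movable node then has a displacement in $\mathbb R^2$, with one component for each load. Call these displacements $w,u_0,\dots,u_q$. By the choice of its modulus, a bar can be given the strain vector $v=(\text{difference of its end displacements})/\ell$ for any prescribed $\ell>0$.

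Let $a_j=w$ for odd $j$ and $a_j=0$ for even $j$. Define

$$w^*=e_1,\qquad u_0^*=e_2,\qquad u_j^*=\tfrac12(u_{j-1}^*+a_j^*),\qquad\ell_j=\tfrac12\|u_{j-1}^*-a_j^*\| .$$

The truss $\mathcal T_q$ has $m=2q+3$ bars, with strains

$$w,\qquad u_0,\qquad\frac{u_j-u_{j-1}}{\ell_j}\ \text{ and }\ \frac{a_j-u_j}{\ell_j}\quad(1\le j\le q),\qquad\frac{a_{q+1}-u_q}{2\ell_{q+1}} .$$

The loads are given by $\langle f,u\rangle=\frac12(e_1^Tw+e_2^Tu_0)$. The starred displacements, with $\alpha^*=-\frac12$, $s^*=0$, and $t^*=(\frac12,\frac12,0,\dots,0)$, form a KKT point $z^*$.

In the plane of displacements, the $j$th pair of bars acts as a taut string from $u_{j-1}$ to $a_j$ with midpoint $u_j$. If its ends approach each other by $h$, the midpoint can move sideways by about $\sqrt h$. Consecutive strings are not parallel. Indeed, $u_j^*$ has a positive second component, while $a_j^*$ and $a_{j+1}^*$ are distinct points on the first axis.

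LEMMA 5.2. (a) *On bounded sets of points with $s,t\ge0$,*

$$\|u-u^*\|\le C\omega^{\nu/2},\qquad s_i\le C\omega^{\nu}\quad(i<m),\qquad\text{where}\quad\omega=\mu+\|F(z)\|\,\|z-z^*\| .$$

*The only KKT point is $z^*$.*

(b) *For $z\in\mathcal N$ with small $\mu$, we have $\|u-u^*\|\asymp\mu^{\nu/2}$.*

*Proof.* For any $\hat x$, expansion of the quadratic functions $g_i$ at $x$ gives

$$t^Tg(\hat x)=t^TF_2-m\mu+(F_1-c)^T(\hat x-x)+\tfrac12\sum t_i\|\hat v_i-v_i\|^2.\tag{5.11}$$

Using $z^*$ as the base point and $x$ as the test point, we get

$$c^T(x-x^*)=t^{*T}(s-F_2)+\tfrac12\sum t_i^*\|v_i-v_i^*\|^2.\tag{5.12}$$

Insert this in (5.11) with $\hat x=x^*$. The result is

$$t^{*T}s+\tfrac12\sum(t_i+t_i^*)\|v_i-v_i^*\|^2=m\mu+F_1^T(x-x^*)-F_2^T(t-t^*)\le C\omega .$$

Thus $s_1,s_2\le C\omega$ and $\|w-w^*\|+\|u_0-u_0^*\|\le C\sqrt\omega$. Since $\|F\|\le C\|z-z^*\|$, we also have $\|F\|\le C\sqrt\omega$. The first constraint now gives $|\alpha-\alpha^*|\le C\sqrt\omega$.

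Let $s',s''$ be the slacks of the $j$th pair. Adding their constraints gives

$$s'+s''+\frac{\|u_j-\frac12(u_{j-1}+a_j)\|^2}{\ell_j^2}\le-2\alpha-\frac{\|u_{j-1}-a_j\|^2}{4\ell_j^2}+2\|F\|\le C\big(\sqrt\omega+\|u_{j-1}-u_{j-1}^*\|\big).$$

By induction, $s',s''\le C\omega^{2^{-j}}$ and $\|u_j-u_j^*\|\le C\omega^{2^{-j-1}}$. This proves the estimates in (a).

At a KKT point $\omega=0$, so $x=x^*$ and $s=0$. At node $u_j$ with $j\ge1$, the two strains of the $j$th pair are parallel, and the strain of the next bar is not parallel to them. Equilibrium forces the next bar to have volume zero and the two bars of the pair to have equal volumes. At node $u_0$, equilibrium likewise forces the first bar of the first pair to have volume zero. Hence $t=t^*$.

For (b), points of $\mathcal N$ with small $\mu$ are bounded by Lemma 3.1, so (a) gives the upper bound. For the lower bound we construct a feasible test point. Put

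$$\hat\alpha=-\tfrac12,\qquad\hat w=e_1,\qquad\hat u_0=(\sqrt\mu,\sqrt{1-\mu})^T .$$

Then $c^T(\hat x-x^*)\le\mu$, and for $j=0$ we have

$$\|\hat u_j-u_j^*\|\le C\mu^{2^{-j-1}},\qquad2\ell_{j+1}-\|\hat u_j-a_{j+1}^*\|\asymp\mu^{2^{-j-1}}.\tag{5.13}$$

Suppose (5.13) holds for $j-1$. Choose $\hat u_j$ at distance $\ell_j$ from both $\hat u_{j-1}$ and $a_j^*$, on the side of their connecting line that contains $a_{j+1}^*$. Its distance from that line is of exact order $\mu^{2^{-j-1}}$. The midpoint of $\hat u_{j-1}$ and $a_j^*$ differs from $u_j^*$ by only $O(\mu^{2^{-j}})$. As consecutive strings are not parallel, (5.13) follows for $j$.

The resulting point is feasible, and $-g_m(\hat x)\ge c_0\mu^{\nu/2}$. By (5.12), $c^T(x-x^*)\ge-C\mu$. So (5.11) yields $-t_mg_m(\hat x)\le C\mu$, and hence

$$s_m\ge\gamma\mu/t_m\ge c_0\mu^{\nu/2}.$$

The last constraint gives $s_m\le C(\sqrt\mu+\|u-u^*\|)$. Since $\nu<1$, this proves (b). ∎

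THEOREM 5.3. *Let $z^k$ be any infinite sequence in $\mathcal N$ for $\mathcal T_q$, with $\mu_k$ nonincreasing. In* (a) *and* (b) *the constant $c_0$ may depend on the sequence.*

(a) *If the steps are linearized and satisfy (2.6), then $\mu_k\ge c_0k^{-1/(1-\nu)}$ for $k\ge1$.*

(b) *If each step is linearized or satisfies $\|F\|\le\Gamma\mu_k$ on the segment $[z^k,z^{k+1}]$, then $\mu_k\ge c_0k^{-2/(1-\nu)}$ for $k\ge1$.*

(c) *The method of Theorem 4.2(a) with $p=0$ has $\mu_k\asymp k^{-1/(1-\nu)}$.*

*Proof.* We may assume $\mu_k\to0$ and consider only large $k$. Put $D_k=\|u^k-u^*\|\asymp\mu_k^{\nu/2}$. By Lemma 3.2(a),

$$|D_{k+1}-D_k|\le C\sqrt{\mu_k}\le CD_k^{1/\nu}.$$

Thus $D_k^{1-1/\nu}$ grows by at most a constant per step, which proves (b). We also obtain $D_{k+1}\ge D_k/2$, and hence $\mu_{k+1}\ge c_0\mu_k$.

For (a), choose $M>1$ so large that $\mu_k\ge M\mu_l$ implies $D_l\le D_k/2$. Given a large $l$, let $k$ be the last index with $\mu_k\ge M\mu_l$. Then $\mu_k\le C\mu_l$. By (3.2),

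$$c_0\mu_k^\nu\le\|u^l-u^k\|^2\le Cl\mu_k .$$

So $l\ge c_0\mu_l^{\nu-1}$, which is (a).

For (c), Lemma 5.2(a) gives $t_i\ge\gamma\mu/s_i\ge c_0\mu^{1-\nu}$ for $i<m$. These bars already span $\mathbb R^n$. So the displacement part of any $d$ satisfies $\|d_u\|^2\le C\mu^\nu\|d\|_z^2$, which bounds the second block of $R(d)$. The first block is at most

$$C\|d\|_z\sum_it_i\|d_u^Tb_i\|\le C\sqrt\mu\,\|d\|_z^2\le C\mu^\nu\|d\|_z^2 .$$

The last term in (4.5) may therefore be replaced by $C\mu^\nu\rho^2$. Every $\rho\le c_0\mu^{1-\nu}$ is then accepted, so $\mu_k\le Ck^{-1/(1-\nu)}$. ∎

The second alternative in (b) places no restriction on the search direction. It covers undamped correctors and different step lengths in $x$, $s$, and $t$, provided the residual bound holds along the step.

We now turn to the line search of [8, section 2.4]. Its first rule permits a "moderate" increase of the residuals, which is not specified there. We interpret this as an increase to at most a fixed multiple of the current total error:

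$$\|F(z^{k+1})\|\le C(\|F(z^k)\|+\mu_k).\tag{5.14}$$

COROLLARY 5.4. *Apply the method analyzed in [8, section 4] to $\mathcal T_q$, from any interior point with $s_it_i\ge\mu/61$ for all $i$. If (5.14) holds, then $\mu_k\ge c_0k^{-1/(1-\nu)}$ for $k\ge1$, with $c_0$ depending on the run.*

*Proof.* Assume $\mu_k\to0$. By Theorem 5.3(a), it suffices to bound $\|F(z^k)\|/\mu_k$. Here we may use the fixed weighted norm of [8]. When the fourth line search rule is active, this ratio does not increase.

When that rule is inactive, $\|F(z^k)\|\le C\mu_k$, and (5.14) gives $\|F(z^{k+1})\|\le C\mu_k$. Suppose there are infinitely many such $k$. Along them, $z^{k+1}\to z^*$, by Lemma 3.1 and the uniqueness of $z^*$. Lemmas 3.2(a) and 5.2 give, for large such $k$,

$$c_0\mu_k^{\nu/2}\le\|u^{k+1}-u^*\|\le C\big(\mu_{k+1}+o(\mu_k)\big)^{\nu/2}.$$

So $\mu_{k+1}\ge c_0\mu_k$, and the ratio is bounded after these steps as well. ∎

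**5.3. Resetting the slacks.** The preceding proofs use the curvature of $g(x)+s$. One can remove its effect by adjusting $s$ after the step, as in the curved slack update of [13]. The last example shows that the curvature of the dual residual alone prevents linear convergence. Consider

$$\text{minimize}\quad x_1\quad\text{subject to}\quad\tfrac12x_2^2-x_1\le0,\qquad\tfrac12x_3^2-x_2\le0,\qquad-x_3\le0,\tag{5.15}$$

where the last constraint is listed six times. Slater's condition and (A) hold, and the KKT point is unique.

THEOREM 5.5. *Let $z^k$ be an infinite sequence in $\mathcal N$ for (5.15), with $\mu_k$ nonincreasing. Suppose that $(x,t)$ is updated by Newton steps with arbitrary $\sigma_k\in[0,1]$ and $\rho_k\in(0,1]$, and that $s$ is updated in any way. Then $\mu_k\ge c_0k^{-8}$ for $k\ge1$, with $c_0$ depending on the sequence.*

*Proof.* Assume $\mu_k\to0$, and consider an iterate with small $\mu$. With $\bar t=t_3+\dots+t_8$, the quantities

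$$t_1-1,\qquad t_2-t_1x_2,\qquad\bar t-t_2x_3,\qquad s_2-x_2+\tfrac12x_3^2,\qquad s_i-x_3\quad(i\ge3)\tag{5.16}$$

are all $O(\mu)$. From $s_2t_2\ge\gamma\mu$ we get $x_2\ge c_0\sqrt\mu$. If $x_3^2\le x_2$, then $s_2t_2\le8\mu$ gives $x_2^2\le C\mu$. If $x_3^2>x_2$, the same bound follows from $\sum_{i\ge3}s_it_i\le8\mu$. Next, $s_2>0$ gives $x_3^2\le C\sqrt\mu$, and $\sum_{i\ge3}s_it_i\ge6\gamma\mu$ gives $x_3\ge c_0\mu^{1/4}$. Hence

$$x_2\asymp\mu^{1/2},\qquad x_3\asymp\mu^{1/4},\qquad X:=\frac{3x_2}{2x_3^2}\in[0.7,\,C].$$

The lower bound on $X$ again uses $s_2>0$.

Write $x_2^+=(1+\xi)x_2$ and $x_3^+=(1+\zeta)x_3$. By Lemma 4.1(a), $\xi$ and $\zeta$ are bounded. Substitute (5.16) and its linearization in the complementarity rows of (2.4). The row for $i=2$ and the sum of the rows for $i\ge3$ become

$$\begin{aligned}x_2^2(2\xi+\rho)-\tfrac12x_2x_3^2(\xi+2\zeta+\rho)&=\rho r+O(\mu^{5/4}),\\ x_2x_3^2(\xi+2\zeta+\rho)&=6\rho r+O(\mu^{5/4}).\end{aligned}$$

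Eliminating $r$ gives

$$\xi+2\zeta+\rho=X(2\xi+\rho)+O(\mu^{1/4}).\tag{5.17}$$

The residual $t_2x_3-\bar t$ is $O(\mu)$ before and after the step. Its quadratic remainder is $x_2x_3\xi\zeta+O(\mu^{5/4})$. Thus $\xi\zeta=O(\mu^{1/4})$, and one of $\xi,\zeta$ is $O(\mu^{1/8})$. By (5.17), the pair $(\xi,\zeta)$ lies within $O(\mu^{1/8})$ of one of

$$\Big(\rho\,\frac{1-X}{2X-1},\ 0\Big),\qquad\Big(0,\ \rho\,\frac{X-1}2\Big).\tag{5.18}$$

All entries in (5.18) exceed $-\frac12$.

We have $X^+=X(1+\xi)/(1+\zeta)^2$. Each pair in (5.18) moves $\log X$ in the direction of zero. The lengths of these moves are at most $|\log(2-1/X)|$ and $2|\log\frac{1+X}2|$, respectively. For $X\ge0.7$ with $X\ne1$, both are smaller than $2|\log X|$. This is clear for the second length. For the first, use $2-1/X\le X$ when $X>1$, and

$$2-1/X-X^2=(1-X)(X^2+X-1)/X>0\qquad(0.7\le X<1).$$

Both lengths are asymptotic to $|\log X|$ as $X\to1$. By compactness, both are at most $(2-c_0)|\log X|$ on $[0.7,C]$. For the actual step it follows that

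$$|\log X^+|\le|\log X|-c_0|\xi|+C\mu^{1/8}.$$

Summing from $k$ to $l-1$ gives $\sum|\xi_j|\le C+C(l-k)\mu_k^{1/8}$. Since $x_2\asymp\sqrt\mu$ and $1+\xi\ge\frac13$, we obtain $\mu_{k+1}\ge c_0\mu_k$ and

$$\log(\mu_k/\mu_l)\le C+C(l-k)\mu_k^{1/8}.$$

For a large constant $M$, let $k$ be the last index with $\mu_k\ge M\mu_l$. Then $\mu_k\le C\mu_l$, and the last inequality gives $l\ge c_0\mu_l^{-1/8}$. ∎

*Remark.* For long step methods with $p\ge1$ correctors, our bounds leave the exponent of $1/\epsilon$ between $1/(p+2)$ and $1/(p+1)$. We have also not shown that the exponent in Theorem 5.5 is sharp. The benefit of correctors and of centering parameters near one agrees with the observations in [8]. Our results are asymptotic worst-case statements, however, and we do not claim that they account for the iteration counts reported there.

## REFERENCES

[1] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, AND M. JOSWIG, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

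[2] X. ALLAMIGEON, S. GAUBERT, AND N. VANDAME, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[3] T. J. CARPENTER, I. J. LUSTIG, J. M. MULVEY, AND D. F. SHANNO, *Higher-order predictor-corrector interior point methods with application to quadratic objectives*, SIAM J. Optim., 3 (1993), pp. 696–725.

[4] P. DEUFLHARD, *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*, Springer-Verlag, Berlin, 2004.

[5] A. S. EL-BAKRY, R. A. TAPIA, T. TSUCHIYA, AND Y. ZHANG, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, J. Optim. Theory Appl., 89 (1996), pp. 507–541.

[6] G. HAESER, O. HINDER, AND Y. YE, *On the behavior of Lagrange multipliers in convex and non-convex infeasible interior point methods*, arXiv:1707.07327, 2017.

[7] F. JARRE, *On the convergence of the method of analytic centers when applied to convex quadratic programs*, Math. Programming, 49 (1991), pp. 341–358.

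[8] F. JARRE, M. KOČVARA, AND J. ZOWE, *Optimal truss design by interior-point methods*, SIAM J. Optim., 8 (1998), pp. 1084–1107.

[9] M. KOJIMA, N. MEGIDDO, AND S. MIZUNO, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Programming, 61 (1993), pp. 263–280.

[10] S. MEHROTRA, *On the implementation of a primal-dual interior point method*, SIAM J. Optim., 2 (1992), pp. 575–601.

[11] R. D. C. MONTEIRO AND S. J. WRIGHT, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[12] Y. NESTEROV AND A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[13] D. RALPH AND S. J. WRIGHT, *Superlinear convergence of an interior-point method despite dependent constraints*, Math. Oper. Res., 25 (2000), pp. 179–194.

[14] S. TANIGAWA, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim., 27 (2017), pp. 986–1009.

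[15] M. J. TODD AND Y. YE, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[16] A. WÄCHTER AND L. T. BIEGLER, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Programming, 88 (2000), pp. 565–574.

[17] T. WANG AND J.-S. PANG, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1–12.

[18] Y. ZHANG, *On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem*, SIAM J. Optim., 4 (1994), pp. 208–227.
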